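# Strong data processing beyond the percolation bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a directed acyclic network whose links are independent copies of a finite-alphabet channel $W$, each used once, and whose relays compute arbitrary functions. Polyanskiy and Wu bounded the end-to-end contraction of such a network by a percolation probability. We exhibit a second obstruction, which persists far above the percolation threshold.

We first study layered networks of fixed degree with uniformly random wiring, as the width tends to infinity. The encoder, relays and decoder may all be optimized for the realized wiring. If $W$ has no zero entry, the capacity per link decays exponentially in the depth $T$, uniformly in the degree. We find the exact exponent in the limit of large degree; for $\mathsf{BSC}(\delta)$ the decay is $|1-2\delta|^{T+o(T)}$. For independent inputs and any $W$, we find the large-degree limit at every depth. If $W$ has no zero entry and the depth is exponential in the width, the total capacity is bounded by a constant.

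We deduce that the percolation bound has no converse. For every $p\in(0,1)$ there is an infinite network of bounded degree that percolates at $p$, yet cannot carry one bit over any finite channel without zero entries, whatever its relays do.

## 1 Introduction

A noisy link loses information, and a relay that hears several links can make up for some of the loss. The study of this competition goes back to von Neumann [vN56]. The main general converse is the method of Evans and Schulman [ES99], which Polyanskiy and Wu [PW17] developed into a calculus of strong data-processing inequalities (SDPIs) for Bayesian networks.

In this paper a *network* is a locally finite directed acyclic multigraph in which each vertex has finitely many ancestors. Each link carries one independent use of a finite channel $W:\mathcal X\to\mathcal Y$. Each vertex applies a *gate*, an arbitrary function from the symbols it receives to the symbols it sends. Coding over $k$ uses of each link is the case of the channel $W^k$. We call $W$ *positive* if $w=\min_{x,y}W(y|x)>0$.

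By [PW17, Theorems 5 and 8], the contraction coefficient of a network is at most the probability of an open path from source to sinks, when each link is open with probability equal to the contraction coefficient of $W$. There is good evidence for a converse. Erasure channels attain the bound. For the binary symmetric channel (BSC) it gives the exact threshold on trees [EKPS00], and majority gates preserve a bit on random layered networks at small noise [MMP20]. This raises the question: *when a network percolates, how much information gets through, and must any?*

We give three answers. The first two hold with high probability for random layered networks of fixed degree and width $m\to\infty$, with gates chosen after the wiring.

1. **Contraction at every degree** (Theorem 2). For positive $W$, the capacity per link decays exponentially with depth. In the large-degree limit, the exponent is determined by two single-letter SDPI constants. For independent inputs and any $W$, the large-degree limit is an iterated SDPI curve.
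2. **Bounded capacity** (Corollary 4). For positive $W$ and any fixed $\gamma>0$, the total capacity at depth $e^{\gamma m}$ is $O(1)$.
3. **No converse to percolation** (Theorem 5). Some networks of bounded degree and arbitrarily small percolation threshold carry no bit over any positive channel.

All three rest on one imbalance. The gates of a layer are described by $O(m)$ nats, whereas its wiring takes about $m\log m$. The gates are therefore too simple to be matched to a large code passing through them.

Exponential contraction was known for reversible gates [ABIN96], and for a single chain with finite block length see [NFT07]. It fails for suitably designed wirings with irreversible gates [Tay68]. Failure of broadcasting at every noise level has been studied on the two-dimensional grid when all interior vertices use one Boolean rule [MMP22, FS26]. Theorem 5 concerns a different graph, and allows every finite alphabet and a different gate at each vertex. One of our two SDPI curves is the capacity of a relay that is *assumed* ignorant of the codebook [SSSK08, EZCS19]. Here no such assumption is made.

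**Organization.** Section 2 treats a memoryless channel with dependent inputs. Section 3 studies mutual information in random networks, and Section 4 studies total variation. Section 5 constructs the network that carries no bit. The coding schemes and two auxiliary lemmas are in the appendices.

**Notation.** Logarithms are natural, $q=|\mathcal X|$, and $C>0$ is the capacity of $W$. Every output symbol is assumed possible under some input. Dobrushin's coefficient $\eta_{\rm TV}(W)$ is the largest total variation distance $d_{\rm TV}$ between two rows of $W$. The total correlation of a vector is $\mathrm{TC}(Z)=\sum_iH(Z_i)-H(Z)$. Our upper bounds extend to randomized gates by convexity.

## 2 SDPIs for a channel with dependent inputs

**Definition 1.** Let $Y$ be the output of $W$ on input $X$. The *forward* and *backward* curves are
$$F(s)=\sup\{I(U;Y|Q): I(U;X|Q)\le s\},\qquad B(s)=\sup\{I(X;V|Q): I(Y;V|Q)\le s\},$$
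where $(Q,U)\to X\to Y$ and $X\to(Q,Y)\to V$. Put
$$f_1=b_1=C,\qquad f_{k+1}=F(f_k),\qquad b_{k+1}=B(b_k),\qquad \eta=F'(0),\qquad \eta_*=B'(0).$$

Here $F$ is the concavified $F_I$-curve of [PW17], and $\eta=\eta_{\rm KL}(W)$. The constant $\eta_*$ is the post-SDPI constant of [PW25]. Both curves are concave, nondecreasing and at most $\min(s,C)$, hence 1-Lipschitz. The usual cardinality bounds show that the suprema are attained.

If $\eta_{\rm TV}(W)<1$, then $f_k\to0$ because $\eta\le\eta_{\rm TV}(W)$. Also $b_k\to0$. Indeed, $B(s)=s$ forces $I(Y;V|X,Q)=0$. Since any two rows of $W$ share an output, $V$ is then independent of $X$ given $Q$, so $s=0$.

If $W$ is positive, then $\eta\le\eta_{\rm TV}(W)\le1-w$. Moreover $P_{X|Y=y}\ge wP_X$, so the reverse channel is a degraded erasure channel and $\eta_*\le1-w$. Therefore
$$f_k=\eta^{k+o(k)},\qquad b_k=\eta_*^{k+o(k)}. \tag{1}$$

The next lemma is the standard single-letterization (cf. [WW75]), keeping track of the dependence among the inputs. Part (c) is a form, uniform in the input law, of the link between SDPIs and hypercontractivity [AG76].

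**Lemma 1.** *Let $Z\in\mathcal X^n$ have any law, and let $Y$ be the output of $W^n$.*

*(a) If $U\to Z\to Y$, then $\frac1nI(U;Y)\le F\big(\frac1n[\sum_iH(Z_i)-H(Z|U)]\big)$.*

*(b) If $Z\to Y\to V$, then*
$$\tfrac1nI(Z;V)\le\Psi\big(\tfrac1nI(Y;V),\ \tfrac1n\mathrm{TC}(Z)\big) \tag{2}$$
*with $\Psi(s,u)=B(s)+\omega(u)$. The function $\omega$ depends only on $W$ and is continuous, concave and nondecreasing, with $\omega(0)=0$.*

*(c) If $W$ is positive and $\eta_*<\lambda<1$, then (2) also holds with $\Psi(s,u)=\lambda s+\kappa u$ for some $\kappa=\kappa(W,\lambda)$.*

By concavity, each inequality also holds conditionally on any variable given which its hypotheses hold.

*Proof.* For (a), use concavity and
$$I(U;Y)\le\sum_iI(U,Z_{<i};Y_i)\le\sum_iF\big(I(U,Z_{<i};Z_i)\big).$$

For (b) and (c), first take a single-letter triple $(X,Y,V)$ with $P_{Y|X}=W$, and let $\zeta=I(X;V|Y)$. Draw $\tilde X$ from $P_{X|Y}$, independently of $V$ given $Y$. Then
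$$I(\tilde X;V)\le B(I(Y;V)),\qquad D(P_{X|V}\|P_{\tilde X|V}|P_V)\le\zeta .$$
Entropy on $\mathcal X$ has a concave modulus of continuity. With Pinsker's inequality this gives
$$I(X;V)\le B(I(Y;V))+\omega_0(\zeta), \tag{3}$$
where $\omega_0$ has the properties required of $\omega$.

Suppose $W$ is positive. Write $P=P_X$, $P'=P_{X|V=v}$ and $P''=P_{\tilde X|V=v}$, and note that $P''/P\le1/w$. For $\alpha>0$, the Donsker–Varadhan inequality gives
$$D(P'\|P)\le(1+1/\alpha)D(P'\|P'')+\tfrac1\alpha\log\mathbb E_P(P''/P)^{1+\alpha}.$$
The last term is at most $(1+\alpha)w^{-\alpha}D(P''\|P)$. To see this, use $\log x\le x-1$ and compare the second derivatives of $x^{1+\alpha}/\alpha$ and $x\log x$ on $(0,1/w]$. Averaging over $v$ and taking $\alpha$ small, we get
$$I(X;V)\le\lambda I(Y;V)+(1+1/\alpha)\zeta. \tag{4}$$

Now let $V_i=(V,Z_{<i},Y_{<i})$. The chain rule gives
$$\sum_iI(Z_i,Y_i;V_i)=I(Y;V)+\mathrm{TC}(Z),\quad \sum_iI(Y_i;V_i)\ge I(Y;V),\quad \sum_iI(Z_i;V_i)\ge I(Z;V).$$
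Hence $\sum_iI(Z_i;V_i|Y_i)\le\mathrm{TC}(Z)$ and $\sum_iI(Y_i;V_i)\le I(Y;V)+\mathrm{TC}(Z)$. Apply (3) or (4) to each $(Z_i,Y_i,V_i)$ and sum. ∎

## 3 Contraction of mutual information in random networks

A *wiring* of width $m$ and depth $T$ is a tuple $G=(\pi_1,\dots,\pi_T)$ of permutations of $[m]$. Fix a degree $d$ dividing $m$. At hop $t$, the word $X_t\in\mathcal X^m$ is permuted, transmitted and, if $t<T$, processed:
$$Z_t=\pi_tX_t,\qquad Y_t\sim W^m(\cdot|Z_t),\qquad X_{t+1}=g_t(Y_t).$$
The map $g_t$ consists of $m/d$ gates $\mathcal Y^d\to\mathcal X^d$, one for each relay, acting on consecutive blocks. There are $e^{cm}$ choices of $g_t$, where $c=|\mathcal Y|^d\log q$.

The capacity per link is
$$R(G)=\frac1m\max_{g_1,\dots,g_{T-1}}\ \max_{P_{X_1}}I(X_1;Y_T).$$
Let $R_{\rm ind}(G)$ be the same maximum over product laws $P_{X_1}$, which corresponds to $m$ independent sources. We write *whp* for an event whose probability tends to one when $G$ is uniform, $m\to\infty$, and all other parameters are fixed.

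With identity permutations and large $d$, every relay can decode, and $R(G)$ is close to $C$ at any fixed depth. Typical wirings behave very differently.

**Theorem 2.** *Let $\epsilon>0$.*

*(a) For all $W,d,T$, whp $R_{\rm ind}(G)\le b_T+\epsilon$. If $d\ge d_0(W,T,\epsilon)$, then also $R_{\rm ind}(G)\ge b_T-\epsilon$ whp.*

*(b) If $\eta_{\rm TV}(W)<1$, there is a sequence $r_T\to0$, depending only on $W$, such that for all $d$ and $T$, whp $R(G)\le r_T+\epsilon$.*

*(c) If $W$ is positive, one can take $r_T=e^{-ET+o(T)}$, where*
$$\frac1E=\frac1{\log(1/\eta)}+\frac1{\log(1/\eta_*)}.$$
*This exponent is optimal. For $T\ge2$ and $d\ge d_0(W,T,\epsilon)$, whp*
$$R(G)\ge\max_{0<k<T}\min(f_k,b_{T-k})-\epsilon,$$
*and the maximum is $e^{-ET+o(T)}$.*

*Proof.* The lower bounds are proved in Appendix A, and their exponent follows from (1).

For the upper bounds, let $G$ be uniform on an arbitrary set of wirings of probability at least $e^{-m}$. It suffices to bound the average capacity over such a set, since we may take the set on which a claimed bound fails. Choose optimal gates $\Sigma=\Sigma(G)$ and an optimal input law for each $G$. Put
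$$a_t=\tfrac1mI(X_t;Y_T|G),$$
so that $a_1\le\dots\le a_T\le C$. Since $H(\Sigma)\le cTm$, every set $A$ of hops satisfies
$$H(\pi_A|\pi_{A^c},\Sigma)\ge|A|\log m!-c_0m,\qquad c_0=cT+1. \tag{5}$$

*Step 1: independent runs.* Given $G$, run the network repeatedly and independently, with superscripts indexing the runs. At hop $t$, let $\tau_k$ be the joint type of $Z_t^1,\dots,Z_t^k$, which is also that of $X_t^1,\dots,X_t^k$. Let $h_k$ be the expected value of the conditional entropy, under $\tau_k$, of the last symbol given the others. The runs are exchangeable, so $h_k\in[0,\log q]$ is nonincreasing in $k$.

Fix a small $\theta>0$, and consider the integers $n_j=\lceil c_0/\theta\rceil\lceil1/\theta\rceil^j$. For some $j\le T\log q/\theta$, the pair $n=n_j$, $N=n_{j+1}$ satisfies
$$h_n-h_N\le\theta\ \text{ at every hop},\qquad n/N\le\theta,\qquad c_0/N\le\theta. \tag{6}$$
In particular $N$ is bounded independently of $m$. Thus $\tau_N$ takes polynomially many values, and conditioning on it changes an entropy by $O(\log m)$.

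Bold letters denote the arrays formed by the first $N$ runs. We measure how much they reveal about the remaining wiring by
$$\Delta_t=\frac{(T-t+1)\log m!-H(\pi_{\ge t}|\Sigma,\mathbf X_t)}{Nm}.$$

Fix $t<T$, drop it from the subscripts of the words, and put $U=\pi_{>t}$. Then $H(\pi_t|U,\Sigma,\mathbf X)\ge\log m!-Nm\Delta_t$. The number of permutations taking $\mathbf X$ to $\mathbf Z$ is $m!$ divided by the size of the type class of $\tau_N$. Therefore
$$H(\mathbf Z|U,\Sigma)\ge H(\mathbf Z|U,\Sigma,\mathbf X)\ge m\sum_{k\le N}h_k-Nm\Delta_t-O(\log m). \tag{7}$$
In the other direction, predict $Z_i^j$ from $Z_i^1,\dots,Z_i^{k-1}$ using the conditional law under $\tau_N$. Entropy is at most cross-entropy, so exchangeability gives
$$\sum_{i=1}^mH(Z^j_i|Z^1,\dots,Z^{k-1},\tau_N)\le mh_k\qquad(k\le j\le N). \tag{8}$$

*Step 2: the forward recursion.* Let $S=(\Sigma,Z^1,\dots,Z^n,\tau_N)$. The array $\mathbf X_{t+1}$ is a function of $(\Sigma,\mathbf Y)$. By (5),
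$$Nm\Delta_{t+1}\le c_0m+I(U;\mathbf Y|\Sigma)\le c_0m+nm\log q+I(U;\mathbf Y|S)+O(\log m).$$
By (8) and (7), respectively,
$$\sum_{i,j}H(Z_i^j|S)\le Nmh_n,\qquad H(\mathbf Z|U,S)\ge Nm(h_N-\Delta_t)-nm\log q-O(\log m).$$
Apply Lemma 1(a), conditionally on $S$, to all $Nm$ symbols. With (6) we obtain $\Delta_{t+1}\le F(\Delta_t)+O(\theta)+o(1)$, where the implied constant depends only on $q$. Since $F\le C$, induction gives
$$\Delta_{t+1}\le f_t+O(T\theta)+o(1). \tag{9}$$

*Step 3: the backward recursion.* Let $S_k=(U,\Sigma,Z^1,\dots,Z^{k-1},\tau_N)$. By (7) and (8),
$$\sum_{k\le N}\mathrm{TC}(Z^k|S_k)\le Nm\Delta_t+O(\log m).$$
Choose $k$ whose term is at most the average, and let $V=Y_T^k$.

The kernel from $Y^k$ to $V$ is determined by $(U,\Sigma)$. Hence each of $H(V|Z^k,\cdot)$ and $H(V|Y^k,\cdot)$ is the same whether we condition on $G$ or on $S_k$. Replacing $G$ by $S_k$ therefore adds the same amount
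$$\xi=H(V|S_k)-H(V|G)$$
to $I(Z^k;V|\cdot)$ and to $I(Y^k;V|\cdot)$. The runs are independent given $G$, so $\xi\ge-O(\log m)$.

Apply (2) conditionally on $S_k$. Both choices of $\Psi$ are nondecreasing and 1-Lipschitz in the first argument, so $\xi$ can be removed at a cost of $O(\log m)$. As $I(Y^k;V|G)\le ma_{t+1}$, we conclude that
$$a_t\le\Psi(a_{t+1},\Delta_t)+o(1). \tag{10}$$

*Step 4: conclusion.* Fix $0<k<T$. Iterate (10) over $t=T-1,\dots,k+1$, using (9). Let $m\to\infty$ and then $\theta\to0$. The two choices of $\Psi$ give
$$\limsup a_1\le b_{T-k}+(T-k)\,\omega(f_k),\qquad \limsup a_1\le C\lambda^{T-k-1}+\frac{\kappa f_k}{1-\lambda}.$$
For (b), use the first bound, letting $T\to\infty$ with $T-k$ fixed and large. For (c), use the second with $k\sim ET/\log(1/\eta)$ and $\lambda$ arbitrarily close to $\eta_*$.

For (a), write each input marginal as the mean of an independent random nearby point $\tilde P_i$ of a fixed finite grid in the simplex. For each wiring, a sufficiently fine grid gives
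$$I(X_1;Y_T)\le I(X_1;Y_T|\tilde P)+I(\tilde P;X_1)\le I(X_1;Y_T|\tilde P)+\theta m.$$
At a cost of $\theta$ we may thus take all marginals on the grid and include them in $\Sigma$, which only enlarges $c_0$. Now $\mathbf X_t$ is independent of $\pi_{\ge t}$ given $(\pi_{<t},\Sigma)$. By (5), $\Delta_t\le c_0/N\le\theta$ for every $t$. Then (10) gives $a_1\le b_T+T\omega(\theta)+o(1)$. ∎

**Evaluation for the BSC.** For $W=\mathsf{BSC}(\delta)$ we have $\eta=(1-2\delta)^2$. Under any nondegenerate input law, the reverse channel has crossover probabilities $\alpha,\beta$ with $\alpha\beta/(\bar\alpha\bar\beta)=(\delta/\bar\delta)^2$, where $\bar x=1-x$. By the calculation in [PW17, Appendix B], its contraction coefficient is at most
$$1-\big(\sqrt{\alpha\bar\beta}+\sqrt{\bar\alpha\beta}\big)^2=(1-2\delta)^2\big(\sqrt{\bar\alpha\bar\beta}+\sqrt{\alpha\beta}\big)^2\le(1-2\delta)^2 .$$
The uniform input attains this value, so $\eta_*=\eta$.

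The capacity per link at large degree is therefore $|1-2\delta|^{T+o(T)}$. With independent sources it is at most $(1-2\delta)^{2T}\log2$, while plain forwarding achieves at least $\frac12(1-2\delta)^{2T}$. In that setting, no gates of fixed degree beat forwarding by more than a factor $2\log2<1.39$ as $m\to\infty$.

**Remark 1.** Part (b) includes erasure channels, although the percolation bound is exact for sending one bit over them. We do not determine $R(G)$ at a given finite depth, nor the exponent at a fixed degree.

## 4 Dobrushin's coefficients of higher order

Theorem 2 leaves room for $o(m)$ nats. To reach constant capacity we extend Dobrushin's coefficient. For a kernel $P$, let
$$\eta^{(N)}_{\rm TV}(P)=\max_{x^1,\dots,x^N}\ \min_{j\ne k}d_{\rm TV}(P_{x^j},P_{x^k}).$$
We call $1-d_{\rm TV}$ the *overlap* of two laws. In a layered network over a positive channel, any two inputs have overlap at least $w^m$. The next theorem makes the exponent arbitrarily small for some pair out of every $N$ inputs.

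**Theorem 3.** *Let $W$ be positive, $d\ge1$ and $\gamma>0$. There are $N$ and $T_0$ such that, for large $m$, with probability at least $1-e^{-m}$ a uniform wiring of depth $T_0$ satisfies*
$$\eta_{\rm TV}^{(N)}(P_{Y_{T_0}|X_1})\le1-e^{-\gamma m}\quad\text{for every choice of gates.}$$

*Proof.* Consider $Z\to Y\to V$, where the first channel is $W^m$ and the second is any finite kernel $K$. Let $P_z$ be the law of $V$ given $Z=z$, and let $\mathrm{ov}(z,z')$ be the overlap of $P_z$ and $P_{z'}$. Put $J(z)=I(Y;V|Z=z)$, which measures how much of the fresh noise survives in $V$. Call $(z,z')$ *protected* for $K$ if
$$J(z)\le\epsilon m,\qquad J(z')\le\epsilon m,\qquad \mathrm{ov}(z,z')\le e^{-\gamma m/2}.$$

*Step 1. There is $\epsilon=\epsilon(W,\gamma)>0$ such that, for large $m$ and every $K$, two independent samples from any product law $Q$ are protected with probability at most $e^{-\epsilon m}$.*

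Suppose the probability is larger. Let $Z$ have law $Q$ conditioned on $\{J\le\epsilon m\}$. Then $\mathrm{TC}(Z)\le D(P_Z\|Q)\le\epsilon m$ and $I(Y;V)\le I(Z;V)+\epsilon m$. Lemma 1(c) yields $I(Z;V)=O(\epsilon m)$, with constants depending only on $W$.

Let $Z'$ be an independent copy of $Z$, and let $\imath$ be the information density of $(Z,V)$. The expected Bhattacharyya coefficient of the output laws at $Z$ and $Z'$ equals
$$\mathbb E\Big[\big(\mathbb E[e^{-\imath/2}\,|\,V]\big)^2\Big]\ge e^{-I(Z;V)},$$
by Jensen's inequality. An overlap is at least half the square of this coefficient. Undoing the conditioning, we find $c_1=c_1(W)$ such that, for large $m$,
$$Q^{\otimes2}\big[\mathrm{ov}\ge e^{-c_1\epsilon m}\big]\ge e^{-c_1\epsilon m}.$$

Changing one of the $2m$ coordinates changes $\log\mathrm{ov}$ by at most $\log(1/w)$. McDiarmid's inequality and the last display give $\mathbb E_{Q^{\otimes 2}}\log\mathrm{ov}\ge-O(\sqrt\epsilon\,m)$. The same inequality, applied to the protected pairs, bounds this mean above by $-\gamma m/2+O(\sqrt\epsilon\,m)$. For small $\epsilon$ this is a contradiction.

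*Step 2. For every $A$ there is $n$ with the following property for large $m$. For any $K$, any words $x^1,\dots,x^n$ and uniform $\pi$, the words $\pi x^j$ are pairwise protected with probability at most $e^{-Am}$.*

Choose $k$ with $k\epsilon\ge A+1$. Apply Lemma 7 of Appendix B to the symbols $x_i^1,\dots,x_i^n$ at a uniform coordinate $i$. It gives $2k$ of the words whose joint type is at most $2\rho$, where $\rho$ is a mixture of i.i.d. laws.

After permutation these words are uniform on their joint type class. Their law is thus at most $(m+1)^{q^{2k}}2^m\rho^{\otimes m}$. Under $\rho^{\otimes m}$, condition on the mixture component at each coordinate. The $2k$ words become independent samples from one product law. By Step 1, $k$ disjoint pairs are all protected with probability at most $e^{-k\epsilon m}$, which proves the claim.

*Step 3. The union bound.* Put
$$r=\lceil4\log|\mathcal Y|/\epsilon\rceil,\qquad A=6(cr+1).$$
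Take $n$ from Step 2, and let $N=2n$, $\ell=\lceil N\log q\rceil+2$ and $T_0=r\ell$. Split the hops into $\ell$ windows of length $r$. For $t$ in a window with last hop $t^*$, let $K_t$ be the kernel from $Y_t$ to $Y_{t^*}$, and let $J_t$ be the corresponding function $J$.

Fix the gates and $N$ inputs. Draw a uniform wiring and run the network independently from each input. Call a window *exceptional* if, at one of its hops $t$, some $n$ of the words $Z^j_t$ are pairwise protected for $K_t$.

The permutation $\pi_t$ is independent of $K_t$ and of everything before hop $t$. By Step 2, a window is exceptional with conditional probability at most $r4^ne^{-Am}$ given the earlier windows. Hence
$$\mathbb P[\text{at least }\ell/6\text{ windows are exceptional}]\le2^\ell(r4^ne^{-Am})^{\ell/6}. \tag{11}$$

Say that a wiring *separates* the inputs if all their pairwise overlaps at depth $T_0$ are below $e^{-\gamma m}$. Fix such a wiring and a window. By concavity of the overlap and data processing, $\mathbb E\,\mathrm{ov}(Z_t^j,Z_t^k)\le e^{-\gamma m}$ for each $K_t$ and $j\ne k$. With probability $1-o(1)$, all these overlaps are therefore at most $e^{-\gamma m/2}$.

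Next, $H(Y_{t^*}|Y_t)=H(Y_{t^*}|Z_{t+1})$ for $t<t^*$. In each run the following sum over the window telescopes:
$$\sum_t\mathbb EJ_t(Z_t)=\sum_t\big[H(Y_{t^*}|Z_t)-H(Y_{t^*}|Y_t)\big]\le m\log|\mathcal Y|.$$
By Markov's inequality, with probability at least $1/2$ some hop satisfies
$$\sum_jJ_t(Z_t^j)\le2Nm\log|\mathcal Y|/r\le n\epsilon m.$$
At that hop at least $n$ runs have $J_t\le\epsilon m$.

So, given a separating wiring, each window is exceptional with probability at least $1/3$. The event in (11) then has conditional probability at least $1/6$. It follows that the wiring separates the inputs with probability $O(e^{-(cr+1)\ell m})$. There are at most $e^{cr\ell m}q^{Nm}$ choices of gates and inputs, and the union bound gives $O(e^{-2m})$. ∎

**Corollary 4.** *Let $W$ be positive, $d\ge1$ and $\gamma>0$. There is $N$ such that a uniform wiring of depth $T\ge e^{\gamma m}$ has the following property with probability tending to one. For every choice of gates there is a random map $\phi:\mathcal X^m\to\mathcal Y^m$ with*
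$$\phi(x)\sim P_{Y_T|X_1=x}\ \text{ for all }x,\qquad \mathbb P\big[|\phi(\mathcal X^m)|>N\big]\le e^{-m}.$$
*In particular, the total capacity $mR(G)$ is at most $\log N+o(1)$.*

*Proof.* We may assume $\gamma<1$. Apply Theorem 3 with $\gamma/2$ to each of the first $\ell=\lfloor e^{\gamma m}/T_0\rfloor$ blocks of $T_0$ hops. All of them satisfy its conclusion with probability tending to one.

Start a particle at every input, and let particles that meet move together. Suppose $s>N$ states are occupied at the start of a block. We can greedily select $\lceil(s-N)/2\rceil$ disjoint pairs with overlap at least $e^{-\gamma m/2}$. Couple each pair maximally. Every particle keeps its correct law, and the expectation of $(s-N)_+$ shrinks by a factor $1-\frac12e^{-\gamma m/2}$.

After $\ell$ blocks this expectation is at most $q^m(1-\frac12e^{-\gamma m/2})^\ell\le e^{-m}$ for large $m$. Let $\phi(x)$ be the final position of particle $x$. Then $I(X_1;Y_T)\le\mathbb E\log|\phi(\mathcal X^m)|$. ∎

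## 5 Percolation without communication

Consider an infinite network with a source vertex that holds a bit. The network *percolates at $p$* if, when links are open independently with probability $p$, an infinite open directed path leaves the source with positive probability.

The network *carries a bit* over $W$ if there are gates and $\epsilon>0$ with the following property. For every finite set of links, the outputs of all the remaining links have laws, under the two values of the bit, at total variation distance at least $\epsilon$.

**Theorem 5.** *For every $p\in(0,1)$ there is a network of bounded degree that percolates at $p$ and does not carry a bit over any positive finite channel.*

The network feeds many long paths into a random backbone. For percolation, one open path is enough. Over a positive channel, each path delivers only a slightly biased coin, and the backbone has too few states to combine the coins.

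*Proof.* Let $d=\lceil40/p\rceil$. Let $W_1,W_2,\dots$ list, each infinitely often, the channels that replace a symbol of a finite alphabet by a uniform one with a rational probability in $(0,1)$. Let $w_i$ be the least entry of $W_i$, and let $N_i$ be given by Corollary 4 for $W_i$, $d$ and $\gamma=1/d$.

*Construction.* Stage $i$ has parameters $L_i$, $M_i=\lceil p^{-2L_i}\rceil$ and an even integer $\nu_i\ge M_{i+1}$. Its *backbone* is a uniformly wired layered network of degree $d$, with $\nu_i$ relays per layer and width $m_i=d\nu_i$. It begins and ends with a layer of relays, and consists of $M_i$ consecutive *segments* of $\lceil e^{\nu_i}\rceil$ hops each.

A path of $L_i$ links enters one relay in the first layer of each segment. These paths start from distinct relays in the last layer of backbone $i-1$, or from the source if $i=1$. The source has finite degree, and all other in-degrees and out-degrees are at most $d+1$. We choose all the $L_i$ first and the $\nu_i$ afterwards.

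*Percolation.* Average over the wiring, and call a relay *active* if an open path from the source reaches it. Take $k\le\nu/2$ active relays in a layer of size $\nu$. By the Chernoff bound, they have at least $20k$ open outgoing links except with probability $e^{-5k}$. The probability that $20k$ given links all end in some set of $j=\min(2k,\nu/2)$ relays is at most
$$\binom\nu j(j/\nu)^{20k}\le e^{2k}2^{-18k}.$$
So the next layer has at least $j$ active relays, except with probability $e^{-4k}$. In particular, one active relay activates half a layer within $\lceil\log_2\nu\rceil$ hops with probability at least $1/2$. A half-active layer is followed by another except with probability $e^{-2\nu}$.

Suppose the last layer of backbone $i-1$ is at least half active. Given its size, the active set is uniform. Each path with an active start is open and activates half a layer of its own segment with probability at least $p^{L_i}/2$, independently of the other paths. By Maclaurin's inequality, none does so with probability at most $(1-p^{L_i}/4)^{M_i}$. The same bound holds for $i=1$. Hence the last layer of backbone $i$ fails to be half active with probability at most
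$$\exp(-p^{-L_i}/4)+M_i\lceil e^{\nu_i}\rceil e^{-2\nu_i}.$$

Make each term at most $2^{-i-3}$. Also take $\nu_i$ so large that all $M_i$ segments satisfy Corollary 4 for $W_i$, except with probability $2^{-i-3}$. These probabilities sum to at most $3/8$. We can therefore fix a wiring that percolates at $p$ and in which every segment satisfies Corollary 4.

*Information.* Let the links be copies of $W_i$, fix any gates, and consider stage $i$, dropping the index. Let $a$ be the vector of symbols sent into its $M$ paths, and let $s_j$ be the word received at the end of segment $j$. Later stages depend on the bit only through $s_M$, and $s_M$ depends on it only through $a$. It suffices to bound the distance between the laws of $s_M$ under two fixed vectors $a,a'$.

The outputs of the paths are independent. The two laws $P,P'$ of one such output have all entries at least $w$, and $d_{\rm TV}(P,P')\le(1-w)^L$. Put $\beta=(1-w)^L/w$, with $L$ so large that $\beta\le1/2$. Then
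$$R_\pm=\frac{P+P'}2\pm\frac{P-P'}{2\beta}$$
are probability vectors. Sampling from $R_\sigma$, where the sign $\sigma$ has mean $\beta$ or $-\beta$, gives $P$ or $P'$ respectively.

For each path $j$, sample $y_j(+)$ and $y_j(-)$ from these two vectors in advance. For each segment, independently sample the map $\phi_j$ of Corollary 4. The law of this randomness is the same under $a$ and $a'$. Given it,
$$s_j=\phi_j\big(g_j(s_{j-1},y_j(\sigma_j))\big),$$
where $g_j$ denotes the gates in the first layer of segment $j$ and $s_0$ is empty.

Except with probability $Me^{-m}$, this recursion is a program that reads $\sigma_1,\dots,\sigma_M$ once and has at most $N$ states at each step. Lemma 8 of Appendix C, with $r=L^2$, bounds the distance by
$$Me^{-m}+L^{2N}\Big(\frac{(1-w)^L}w+\lceil p^{-2L}\rceil(3/4)^{L^2-1}\Big).$$
Since $N$ does not depend on $L$ or $m$, we can choose $L_i$ and then $\nu_i$ so that this is at most $1/i$, for all gates.

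Finally, let $W$ be any positive channel, with average row $\bar W$. For small rational $\delta$, the rows $(W(\cdot|x)-\delta\bar W)/(1-\delta)$ form a channel. Replacing the input by a uniform symbol with probability $\delta$, and then applying this channel, gives $W$. Thus gates for $W$ are randomized gates for $W_i$, for infinitely many $i$. By convexity the bound $1/i$ applies for each such $i$, and no bit is carried. ∎

This identifies the channels for which percolation is sufficient up to a bounded number of repetitions.

**Corollary 6.** *For a finite channel $W$ the following are equivalent.*

1. *$W$ has a zero entry.*
2. *For every $p\in(0,1)$ there is $k$ such that every network that percolates at $p$ carries a bit over $W^k$.*
3. *For some $p\in(0,1)$, every network of bounded degree that percolates at $p$ carries a bit over some $W^k$.*

*Proof.* Suppose $W(y|x_0)=0<W(y|x_1)$. Let the source repeat $x_b$ when its bit is $b$. Let every other vertex repeat $x_1$ if it has received the symbol $y$, and $x_0$ otherwise. If $b=0$, then $y$ never appears. If $b=1$, it spreads along a percolation cluster with parameter $1-(1-W(y|x_1))^k$, which exceeds $p$ for large $k$. So 1 implies 2.

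Clearly 2 implies 3. If $W$ is positive, so is every $W^k$, and Theorem 5 rules out 3. ∎

## Appendix A. Lower bounds in Theorem 2

We iterate the compression schemes for the uplink [SSSK08] and the downlink [SSPS09] of a relay system. We use the standard covering and packing lemmas [EGK11, Chapter 3].

Relay layer $t$ lies between hops $t$ and $t+1$. Each of its relays maps the received word to one of $\lceil e^{d\rho_t}\rceil$ indices, and maps that index to the word it sends. Let $\mathsf M_t$ be the vector of these indices. All codebooks are drawn independently, and each link receives an independent time-sharing label $Q$ as part of the code. We write $o_d(1)$ for a quantity that vanishes as $m\to\infty$ and then $d\to\infty$.

The expected number of cycles of length at most four in one hop is bounded. So whp all but $o(m)$ relays have, within each hop, a neighborhood of radius two that is a tree. Fix such a wiring, and count the other relays as errors.

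**Backward hops.** Suppose $0<\rho_t<B(\rho_{t+1})$. By continuity there is $(Q,X,Y,V)$ with
$$\rho_t<I(X;V|Q),\qquad I(Y;V|Q)<\rho_{t+1}.$$
Each sender transmits the word selected by its index from a $P_{X|Q}$ codebook. Each receiver selects the first word of a $P_{V|Q}$ codebook that is jointly typical with its labels and outputs, or the first word if there is none. The typicality tolerance tends slowly to zero with $d$.

Averaged over the code, the $d$ triples $(Q,X,Y)$ at a receiver are i.i.d. By the covering lemma and the symmetry among its links, the law of $(Q,Y,V)$ on each link tends to the prescribed one. So does that of $(Q,X,Y,V)$, because $X\to(Q,Y)\to V$.

By the tree property, the $d$ quadruples on the links of one sender are independent. Given the labels, they are also independent of its unused codewords. The packing lemma recovers its index from $\mathsf M_{t+1}$ with error probability $o_d(1)$. Fano's inequality gives
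$$H(\mathsf M_t|\mathsf M_{t+1},\text{code})=o_d(1)\,m. \tag{12}$$
At the last hop we take $V=Y$. This gives (12) with $Y_T$ in place of $\mathsf M_T$ whenever $\rho_{T-1}<C$.

**Forward hops.** Suppose $0<\rho_{t+1}<F(\rho_t)$, and choose $(Q,U,X,Y)$ with
$$\rho_{t+1}<I(U;Y|Q),\qquad I(U;X|Q)<\rho_t.$$
Suppose layer $t+1$ has *target* indices, independent of the code used up to this hop. Each receiver has a $P_{U|Q}$ codebook, so its target assigns a symbol $U$ to each incoming link. Each sender has a $P_{X|Q}$ codebook. Its target is the index of the first word jointly typical with the pairs $(Q,U)$ on its outgoing links, with the same default as before. Senders transmit according to their actual indices, and receivers decode by joint typicality with a small fixed tolerance.

If all senders hold their targets, the preceding argument with the two sides exchanged shows that each receiver finds its target with probability $1-o_d(1)$. Now suppose an expected fraction $o_d(1)$ of the senders miss theirs. By Markov's inequality, all but an expected fraction $o_d(1)$ of the receivers have only $o_d(1)\,d$ links affected, so their target words remain typical. Their other codewords are still independent of the received word given the labels. Thus the expected fraction of errors remains $o_d(1)$.

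The source computes all targets, working backwards. It delivers those of layer 1 by ordinary channel codes, which is possible when $\rho_1<C$.

**Conclusion.** For (c), choose rates that satisfy the inequalities above and lie slightly below $f_t$ for $t<k$, below $\min(f_k,b_{T-k})$ for $t=k$, and below $b_{T-t}$ for $t>k$. Let the message be a uniform vector of targets for layer $k$. Use forward hops up to that layer and backward hops after it. Fano's inequality and (12) give $I(X_1;Y_T|\text{code})\ge m(\rho_k-o_d(1))$.

For (a), use backward hops throughout, with $\rho_t$ slightly below $b_{T-t}$. At the first hop choose $(Q,X,Y,V)$ with $I(Y;V|Q)<\rho_1$ and $I(X;V|Q)$ close to $b_T$, and let the sources send independent symbols from $P_{X|Q}$. Independence gives $I(X_1;\mathsf M_1|\text{code})\ge m(I(X;V|Q)-o_d(1))$, and (12) transfers this bound to $Y_T$. The case $T=1$ is immediate.

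In both cases some realization of the code is at least as good as the average. ∎

## Appendix B. Nearly exchangeable subsequences

The following is a finite version of the Ryll-Nardzewski theorem on spreadable sequences, obtained through Ramsey's theorem.

**Lemma 7.** *For every $k\ge2$ there is $n=n(k,q)$ such that any $n$ jointly distributed $\mathcal X$-valued random variables include $k$ whose joint law is pointwise at most $2\rho$, for some finite mixture $\rho$ of i.i.d. laws.*

*Proof.* Fix a large $\ell$. By Ramsey's theorem, for large $n$ we can select $k\ell$ variables such that the laws of all increasing pairs agree pointwise within $1/\ell$, and likewise for all increasing $k$-tuples. Split them into $k$ consecutive blocks of size $\ell$, with empirical laws $\mu_1,\dots,\mu_k$.

Expanding the square gives $\mathbb E(\mu_a(x)-\mu_b(x))^2\le4/\ell$. Hence $\mathbb E[\mu_1\otimes\dots\otimes\mu_k]$ is pointwise within $2k/\sqrt\ell$ of $\mathbb E\mu_1^{\otimes k}$. The former is an average of laws of increasing $k$-tuples. For large $\ell$, each such law is therefore at most $\mathbb E\mu_1^{\otimes k}+q^{-k}$. Let $\rho$ be half this sum. ∎

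## Appendix C. Biased coins and bounded memory

The next bound and its proof are due to Brody and Verbin [BV10] and Steinberger [Ste13]. We include the form that we need.

**Lemma 8.** *Let $s_j=\psi_j(s_{j-1},\sigma_j)\in[N]$ for $j\le M$, with $s_0$ and the maps $\psi_j$ fixed. Suppose the signs $\sigma_j$ are independent, and either all have mean $\beta$ or all have mean $-\beta$, where $0\le\beta\le1/2$. For every integer $r\ge2$, the two laws of $s_M$ are at total variation distance at most $r^N\big(\beta+M(3/4)^{r-1}\big)$.*

*Proof.* Let $A(N)$ be the largest distance over programs with at most $M$ coins. Fix an optimal program and accepting set.

At step $j$, let $\alpha_s,\alpha_s'$ be the two probabilities of the current state $s$. Let $v_u,v'_u$ be the two acceptance probabilities from the next state $u$. We lose nothing by sending $(s,\sigma)$ to a maximizer of
$$\frac{\alpha_s(1+\sigma\beta)}{\alpha'_s(1-\sigma\beta)}\,v_u-v_u',$$
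where $\alpha_s/\alpha'_s=1$ for unreachable states. Order the $s$ by $\alpha_s/\alpha'_s$ and the $u$ by $v_u$, and take the largest maximizer. Both maps $\psi_j(\cdot,\pm)$ are then monotone, so they coincide if both are bijections.

Do this at each step in turn. Every coin is now either ignored or has a value for which the transition is not injective. Discard the ignored coins, split the rest into $r$ classes by position modulo $r$, and switch the bias one class at a time.

In each switch, the last coin of the class contributes at most $\beta$. Fix that coin and all coins outside the class at random. Each remaining coin is followed by $r-1$ fixed transitions, which are independently non-injective with probability at least $1/4$. Except with probability $M(3/4)^{r-1}$, what remains is a program with at most $N-1$ states. Hence
$$A(N)\le r\big(\beta+M(3/4)^{r-1}+A(N-1)\big),\qquad A(1)=0,$$
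and the bound follows. ∎

## References

[ABIN96] D. Aharonov, M. Ben-Or, R. Impagliazzo and N. Nisan. Limitations of noisy reversible computation. arXiv:quant-ph/9611028, 1996.

[AG76] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.

[BV10] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. *Proc. FOCS*, 2010.

[EGK11] A. El Gamal and Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.

[EKPS00] W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.

[ES99] W. Evans and L. Schulman. Signal propagation and noisy circuits. *IEEE Trans. Inf. Theory*, 1999.

[EZCS19] I. Estella Aguerri, A. Zaidi, G. Caire and S. Shamai. On the capacity of cloud radio access networks with oblivious relaying. *IEEE Trans. Inf. Theory*, 2019. arXiv:1710.09275.

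[FS26] R. Fritschek and R. F. Schaefer. Non-reconstruction for every common Boolean gate on the noisy two-dimensional grid. arXiv:2612.34641, 2026.

[MMP20] A. Makur, E. Mossel and Y. Polyanskiy. Broadcasting on random directed acyclic graphs. *IEEE Trans. Inf. Theory*, 2020. arXiv:1811.03946.

[MMP22] A. Makur, E. Mossel and Y. Polyanskiy. Broadcasting on two-dimensional regular grids. *IEEE Trans. Inf. Theory*, 2022. arXiv:2010.01390.

[NFT07] U. Niesen, C. Fragouli and D. Tuninetti. On the capacity of line networks. *IEEE Trans. Inf. Theory*, 2007.

[PW17] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.

[PW25] Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[SSPS09] O. Simeone, O. Somekh, H. V. Poor and S. Shamai. Downlink multicell processing with limited-backhaul capacity. *EURASIP J. Adv. Signal Process.*, 2009.

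[SSSK08] A. Sanderovich, S. Shamai, Y. Steinberg and G. Kramer. Communication via decentralized processing. *IEEE Trans. Inf. Theory*, 2008.

[Ste13] J. Steinberger. The distinguishability of product distributions by read-once branching programs. *Proc. CCC*, 2013.

[Tay68] M. G. Taylor. Reliable information storage in memories designed from unreliable components. *Bell Syst. Tech. J.*, 1968.

[vN56] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

[WW75] H. Witsenhausen and A. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inf. Theory*, 1975.
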